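# On Sample-Based Implementation of Optimal Fusion Functions of Continuous Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—** An optimal fusion rule is usually derived as a function $R(p)$ of $n$ statistics $p$ of the sensor distribution. Earlier guarantees for implementing it from a sample require $R$ to be Lipschitz or of bounded variation. We show that optimality can replace all such conditions on $R$. Consider a compact family of rules and a cost with values in $[0,M]$. If $R(p)$ is exactly optimal for every distribution, and $p$ is continuous in the distribution, then $24M^2(n+\ln(2/\delta))/\epsilon^2$ examples yield a randomized rule within $\epsilon$ of the optimum with probability $1-\delta$. This is sharp up to a constant, and it holds in problems where both the plug-in method and empirical minimization fail. On a finite sample space $Z$, the corresponding guarantee in expectation is achieved from $l$ examples with an expected $O(l\ln(2l|Z|))$ evaluations of $R(p)$. For two hypotheses and finitely many detector outputs, the same order of sample size suffices when $R(p)$ is the Bayes rule only on a convex or log-convex model.

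***Keywords*—** Decision fusion, sample complexity, non-smooth fusion functions, Borsuk–Ulam theorem, Bayesian rule, Neyman–Pearson test.

## I. Introduction

A fusion center turns the outputs of several detectors into one decision. For known distributions, optimal fusers have been found for both independent [4] and correlated [8] detectors. Each is a formula $R(p,u)$ in the detector outputs $u$ and a list $p$ of $n$ probabilities or moments. When only examples are available, one asks whether the performance of the formula can still be attained, and with how many examples.

Rao [17] treated formulas that are Lipschitz in $p$ by substituting empirical means. In [18] he observed that this can fail for discontinuous formulas. He proposed minimizing the empirical cost over $p$, and stated a sample size of order $(M/\epsilon)^2[n\ln(M/\epsilon)+\ln(1/\delta)]$ under bounded variation. The computation of the rule was left open.

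Both papers bound the complexity of the family $\{R(p)\}$ through its regularity in $p$. An arbitrary family needs some such condition, since one real parameter can index every rule on a finite set. But a fusion function is optimal, and its parameters are read off the distribution. We show that these two facts are enough.

We work with a general decision problem. An example $z$ lies in a measurable space $Z$. In decision fusion, $z=(u,H)$ consists of the detector outputs and the true hypothesis. A rule $a$ from a family $\mathcal A$ has cost $c(a,z)\in[0,M]$, and under a distribution $P$ we write

$$C_P(a)=\int c(a,z)\,dP(z),\qquad C_P^*=\min_{a\in\mathcal A}C_P(a).$$

The family is *compact*, meaning that $\mathcal A$ is a compact metric space and $c$ is continuous in $a$ and measurable in $z$. This is automatic when $\mathcal A$ and $Z$ are finite, as for binary detectors. A randomized rule is a probability measure on $\mathcal A$, and its cost is the average cost.

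Let $n\ge1$. Our assumption is that the problem with known distributions has been solved in terms of $n$ statistics.

**Condition (A).** Every finite subset of $Z$ lies in a finite set $F\subseteq Z$ with the following property. There are a continuous map $p$ from the strictly positive distributions on $F$ to $\mathbb R^n$, and an arbitrary map $R:\mathbb R^n\to\mathcal A$, such that

$$C_Q\big(R(p(Q))\big)=C_Q^*\quad\text{for all such distributions }Q. \tag{1.1}$$

In particular, (A) holds if one formula $R(p)$, with continuous $p$, is optimal for all distributions. The statistics need no uniform modulus of continuity, and they need not be estimable from the sample. Nevertheless, we show that an independent and identically distributed (iid) sample of size

$$l\ \ge\ \frac{24M^2}{\epsilon^2}\left[n+\ln\frac2\delta\right] \tag{1.2}$$

gives a randomized rule $\bar f$ with $\mathbf P[C_P(\bar f)-C_P^*>\epsilon]\le\delta$, for every $P$.

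The standard guarantees for general costs rest either on uniform convergence, for example through the pseudo-dimension [2], [13], or on a convex parametrization of the cost [10], [19]. Condition (A) requires neither. The number of statistics needed to solve a decision problem has been studied as elicitation complexity [12] and as the dimension of a convex surrogate [11], [16].

The closest result we know is that of Chornomaz, Moran and Waknine [5]. Using a Borsuk–Ulam theorem, they show that a binary classification problem that reduces to convex optimization in $\mathbb R^n$ has VC dimension at most $n$. Their reductions may be approximate, whereas (1.1) is exact. On the other hand, we allow every continuous statistic and every bounded cost. In this generality uniform convergence can fail, so a different learning method is needed.

Section II derives the geometric consequence of Condition (A). Section III gives the method and the main theorem. Section IV treats fusion functions that are optimal only on a restricted model.

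## II. Fusion Functions of Continuous Statistics

The *profile* of a randomized rule $\mu$ is the function $f(z)=\int c(a,z)\,d\mu(a)$. We identify rules with their profiles and write $\mathcal K$ for the convex set of all profiles. For finite $F\subseteq Z$ and $\nu\in\mathbb R^F$, let

$$\langle\nu,f\rangle=\sum_{z\in F}\nu_zf(z),\qquad L(\nu)=\min_{f\in\mathcal K}\langle\nu,f\rangle .$$

The function $L$ is concave. We call $f$ *optimal for* $\nu$ if it attains the minimum. The unit vectors of $\mathbb R^F$ are denoted $e_z$.

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of a norm on $\mathbb R^{n+1}$ to $\mathbb R^n$ takes equal values at some pair $x,-x$. Its use against a continuous encoding with an arbitrary decoding is familiar from approximation theory [6]. Here it shows that optimal rules remain optimal in all but $n$ directions. Related flat sets appear for convex surrogates in [11], [16].

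**Lemma 1:** *Let $F$ be as in Condition (A), and let $\nu\in(0,\infty)^F$. There is a subspace $E\subseteq\mathbb R^F$ of codimension at most $n$ with the following property. For each $h\in E$ and all sufficiently small $|t|$, every profile optimal for $\nu$ is optimal for $\nu+th$.*

**Proof:** The function $h\mapsto 2L(\nu)-L(\nu+h)-L(\nu-h)$ is convex, even and nonnegative. Its zero set $W$ is therefore convex and symmetric, and $E=\bigcup_{s>0}sW$ is a subspace.

If $h\in W$ and $f$ is optimal for $\nu$, then

$$\langle\nu+h,f\rangle+\langle\nu-h,f\rangle=2L(\nu)=L(\nu+h)+L(\nu-h).$$

Hence $f$ is optimal for both $\nu+h$ and $\nu-h$. This gives the stated property.

Suppose that $E$ has codimension greater than $n$. Choose an $(n+1)$-dimensional subspace meeting $E$ only at $0$. In it, take a sphere about $0$ so small that $\nu\pm h$ is positive for all $h$ on the sphere. By the Borsuk–Ulam theorem, $p$ takes the same value at the normalizations of $\nu+h$ and $\nu-h$ for some such $h$. By (1.1), a single profile $f$ is optimal for both. Thus

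$$L(\nu+h)+L(\nu-h)=2\langle\nu,f\rangle\ge2L(\nu).$$

So $h\in W\subseteq E$, a contradiction. ∎

For finite problems, the least admissible $n$ can be read from the cost table, up to a factor of about two. Define the *tie dimension* $k$ as the largest affine dimension of the set of profiles optimal for a strictly positive distribution on $Z$.

**Proposition 1:** *If $Z$ and $\mathcal A$ are finite, the least $n$ for which (A) holds satisfies $k\le n\le2k+1$.*

**Proof:** Two profiles optimal for $\nu$ differ by a vector orthogonal to the subspace $E$ of Lemma 1. Hence $k\le n$.

Call a face of the polytope $\mathcal K$ *efficient* if it is the optimal set of some positive $\nu$. If $\mathcal K$ itself is efficient, it has dimension $k$, and $k$ linear statistics suffice.

Otherwise, consider the normal fan of $\mathcal K$ in the linear space parallel to its affine hull. For each proper face $G$, choose $v_G$ in the relative interior of its inner normal cone. The barycentric subdivision of this fan writes the projection of $\nu$ as $\sum_G\alpha_G(\nu)v_G$, with continuous $\alpha_G\ge0$. The faces with $\alpha_G(\nu)>0$ form a chain whose smallest member is the optimal face for $\nu$.

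For positive $\nu$, keep only the coefficients of efficient faces and normalize them to sum to one. This gives a continuous map into the simplicial complex of chains of efficient faces, and its value determines the optimal face. The complex has dimension at most $k$, so it embeds in $\mathbb R^{2k+1}$. ∎

For example, suppose that a target must be placed at a node of a taxonomy tree, at a cost proportional to its tree distance from the true node. Then $k\le1$, whatever the size of the tree.

Condition (A) also holds if $\mathcal A\subseteq\mathbb R^n$ and every finitely supported distribution has a unique optimal rule. By compactness that rule is continuous in the weights, and it serves as $p$. The cost need not be convex or Lipschitz.

## III. Sample-Based Fusion Rules

We scale the costs so that $M=1$ in the construction and the proofs.

The continuous functions on $\mathcal A$ form a separable space. We can therefore choose $\zeta_1,\zeta_2,\ldots\in Z$ such that the functions $c(\cdot,\zeta_j)$ are uniformly dense among all $c(\cdot,z)$. Profiles that agree at every $\zeta_j$ agree everywhere.

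Fix $\lambda>0$ and numbers $b_j>0$ with $\sum_jb_j=\lambda/12$. For finite $Z$, let the $\zeta_j$ list $Z$, and take $b_j=\lambda/(12|Z|)$.

Given examples $z_1,\ldots,z_l$, draw the following independent random variables:

- for each example, the absolute value $g_i$ of a standard normal variable;
- for each $\zeta_j$, a weight $\rho_j$ uniform on $(0,b_j)$.

Let $\hat f$ minimize over $\mathcal K$ the function

$$J(f)=\frac1{2\lambda}\sum_{i=1}^l\big(g_i-\lambda+\lambda f(z_i)\big)_+^2+\sum_j\rho_jf(\zeta_j), \tag{3.1}$$

where $x_+=\max(x,0)$. Up to a constant, the first sum is a randomly weighted empirical cost with a little added curvature. Setting $g_i=0$ removes the $i$th example exactly. The second sum breaks ties, as in the isolation lemma [15].

A minimizer can be chosen measurably, by compactness. For any fixed examples and $g$, its profile is almost surely unique. To see this, fix all weights except $r=\rho_j$, and let $V(r)=\min J$ for $r\in\mathbb R$. Then $V$ is concave, and $f(\zeta_j)$ is a supergradient of $V$ at $r$ for every minimizer $f$. Outside a countable set of $r$, every minimizer therefore satisfies

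$$f(\zeta_j)=V'(r). \tag{3.2}$$

**Theorem 1:** *Consider a compact family of rules, with costs in $[0,M]$, that satisfies Condition (A). Let the $l$ examples be iid from any distribution $P$ on $Z$.*

*(i) With $\lambda=\sqrt{n/(l+1)}$,*

$$\mathbf E\,C_P(\hat f)\le C_P^*+2M\sqrt{\frac n{l+1}}.$$

*(ii) For $0<\theta\le1$, with $\lambda=\sqrt{2/\pi}\;\theta/(1+\theta)$,*

$$\mathbf E\,C_P(\hat f)\le(1+\theta)C_P^*+\frac{7Mn}{\theta(l+1)}.$$

*(iii) Let $f_t$ be the rule of part (i) computed from $z_1,\ldots,z_{t-1}$ and averaged over $g$ and $\rho$. Let $\bar f=\frac1l\sum_{t=1}^lf_t$. If $l$ satisfies (1.2), then*

$$\mathbf P[C_P(\bar f)-C_P^*>\epsilon]\le\delta.$$

The main step bounds the total effect of deleting the examples one at a time. Fix $z_1,\ldots,z_m$, with repetitions allowed. Let $\phi_i(g)$ be the value at $z_i$ of the minimizer of (3.1) for these $m$ examples, with the dependence on $\rho$ suppressed. Let $g^{(i)}$ denote $g$ with its $i$th coordinate set to zero.

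**Lemma 2:** *Under Condition (A), $\phi_i(g)\le\phi_i(g^{(i)})$ almost surely, and*

$$\sum_{i=1}^m\mathbf E\Big[g_i\big(\phi_i(g^{(i)})-\phi_i(g)\big)\Big]\le\frac n\lambda. \tag{3.3}$$

**Proof:** *Step 1: reduction to a finite, strongly convex problem.* For an integer $q\ge1$, take $F$ as in (A) containing all $z_i$ and all $\zeta_j$ with $j\le q$. Replace the second sum in (3.1) by

$$T(f)=\sum_{j\le q}\rho_jf(\zeta_j)+\frac1{q|F|}\sum_{z\in F}(1+f(z))^2.$$

The modified objective converges to $J$ uniformly as $q\to\infty$. Almost surely, $J$ has a unique minimizing profile at $g$ and at each $g^{(i)}$. By compactness, the modified values of $\phi_i$ then converge to the original ones.

By dominated convergence, it suffices to prove the lemma for the modified objective with $\rho$ fixed. We now regard profiles as vectors in $\mathbb R^F$.

*Step 2: monotonicity.* Put $\omega(x,s)=(x-\lambda+\lambda s)_+$. The gradient of the objective at $f$ is

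$$\nu_g(f)=\sum_i\omega(g_i,f(z_i))\,e_{z_i}+\nabla T(f),$$

and all its coordinates are positive. For $g\in[0,\infty)^m$, the minimizer $f_g$ is the unique profile that is optimal for its own gradient $\nu_g(f_g)$.

Write $\omega_i=\omega(g_i,\phi_i(g))$, and let $\Delta$ denote the change from $g$ to $g'$. Adding the two optimality conditions gives

$$\sum_i\Delta\omega_i\,\Delta\phi_i+\kappa\|\Delta f\|^2\le0,\qquad \kappa=\frac2{q|F|}. \tag{3.4}$$

The function $\omega$ is nondecreasing in both arguments and 1-Lipschitz in the first. Hence $\Delta\omega_i\Delta\phi_i\ge-|\Delta g_i||\Delta\phi_i|$, and (3.4) shows that $g\mapsto f_g$ is Lipschitz.

If only $g_i$ is increased and $\Delta\phi_i>0$, every term of (3.4) is nonnegative and the last is positive. This is impossible, so $\phi_i$ is nonincreasing in $g_i$. This proves the first assertion.

*Step 3: a bound on the divergence.* By Rademacher's theorem, $\phi=(\phi_1,\ldots,\phi_m)$ is differentiable almost everywhere. Fix a point of differentiability $g\in(0,\infty)^m$, and let $I=\{i:\omega_i>0\}$.

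For $i\notin I$, lowering $g_i$ does not change the gradient at $f_g$. It therefore does not change the minimizer, and $\partial\phi_i/\partial g_i=0$.

Consider the matrix $B=(\partial\phi_i/\partial g_j)_{i,j\in I}$. Take $h\in\mathbb R^I$ and $g'=g+th$ with $|t|$ small. Then

$$\nu_{g'}(f_g)=\nu_g(f_g)+t\sum_{i\in I}h_ie_{z_i}.$$

Let $E$ be the subspace given by Lemma 1 for $\nu_g(f_g)$. If $\sum_ih_ie_{z_i}\in E$, then $f_g$ is optimal for $\nu_{g'}(f_g)$. In that case $f_{g'}=f_g$ and $Bh=0$. Such vectors $h$ form a subspace of codimension at most $n$, so

$$\operatorname{rank}B\le n.$$

For arbitrary $h\in\mathbb R^I$ and small $|t|$, we have $\Delta\omega_i=th_i+\lambda\Delta\phi_i$ for $i\in I$. The terms of (3.4) with $i\notin I$ are nonnegative. Hence

$$\lambda\sum_{i\in I}(\Delta\phi_i)^2\le-t\sum_{i\in I}h_i\Delta\phi_i.$$

By the Cauchy–Schwarz inequality, $B$ has operator norm at most $1/\lambda$. The absolute value of a trace is at most the rank times the operator norm. Thus

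$$-\sum_{i=1}^m\frac{\partial\phi_i}{\partial g_i}\le\frac n\lambda\quad\text{almost everywhere.} \tag{3.5}$$

*Step 4: integration.* Let $\beta=\sqrt{2/\pi}=\mathbf E g_i$. The density $\gamma(x)=\beta e^{-x^2/2}$ of $g_i$ satisfies $\int_s^\infty x\gamma(x)\,dx=\gamma(s)$. For any Lipschitz function $\psi$ on $[0,\infty)$, Fubini's theorem gives

$$\mathbf E\big[g_i(\psi(0)-\psi(g_i))\big]=-\mathbf E\,\psi'(g_i).$$

Apply this to $\phi_i$ as a function of $g_i$, sum over $i$, and use (3.5). ∎

Step 4 is a one-sided form of Stein's identity [20]. Bounding a divergence through a dimension follows the computation of degrees of freedom in constrained regression [14].

**Proof of Theorem 1:** For $0\le s\le1$ we have $g_i-\lambda(1-s)\le\omega(g_i,s)\le g_i$. Integrating in $s$ gives

$$g_is-\lambda\min(s,\tfrac12)\ \le\ \frac{\omega(g_i,s)^2-\omega(g_i,0)^2}{2\lambda}\ \le\ g_is.$$

The second sum in (3.1) lies in $[0,\lambda/12]$. Comparing the minimizer with any fixed rule $a$, we obtain

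$$\sum_ig_i\phi_i(g)\le\sum_ig_i\,c(a,z_i)+\lambda\sum_i\min(\phi_i(g),\tfrac12)+\frac\lambda{12}.$$

Let $y_i=\mathbf E\,\phi_i(g^{(i)})$. This is the expected cost at $z_i$ of the rule computed without the $i$th example. Since $g_i$ is independent of $\phi_i(g^{(i)})$, Lemma 2 yields

$$\beta\sum_iy_i\le\beta\sum_ic(a,z_i)+\lambda\sum_i\min(y_i,\tfrac12)+\frac\lambda{12}+\frac n\lambda. \tag{3.6}$$

Take $\lambda=\sqrt{n/m}$. Since $19/(12\beta)<2$, every list $z_1,\ldots,z_m$ satisfies

$$\frac1m\sum_i\big(y_i-c(a,z_i)\big)\le2\sqrt{\frac nm}. \tag{3.7}$$

Now let $m=l+1$, let the examples be iid from $P$, and let $a$ be optimal for $P$. Each $y_i$ has expectation $\mathbf E\,C_P(\hat f)$, which proves (i).

For (ii), we have $\lambda<1$, so $\lambda/12\le n/(12\lambda)$. Then (3.6) gives

$$(\beta-\lambda)\,\mathbf E\,C_P(\hat f)\le\beta C_P^*+\frac{13n}{12\lambda m}.$$

Here $\beta/(\beta-\lambda)=1+\theta$ and $1/(\lambda(\beta-\lambda))\le2\pi/\theta$. Since $13\pi/6<7$, part (ii) follows.

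For (iii), we use the forward and backward martingale argument of [1], [9]. Let $a$ be optimal for $P$, and put $X_t=f_t(z_t)-c(a,z_t)\in[-1,1]$. Then

$$\mathbf E[X_t\mid z_1,\ldots,z_{t-1}]=C_P(f_t)-C_P^*.$$

Let $\mathcal G_t$ be generated by the unordered list $z_1,\ldots,z_t$ together with $z_{t+1},\ldots,z_l$. These $\sigma$-fields increase as $t$ decreases. Since $f_t$ is symmetric in its examples, $X_t$ is $\mathcal G_{t-1}$-measurable. By (3.7),

$$\mathbf E[X_t\mid\mathcal G_t]\le2\sqrt{n/t}.$$

Apply the Azuma–Hoeffding inequality once in each direction. With probability at least $1-\delta$,

$$\sum_{t=1}^l\big(C_P(f_t)-C_P^*\big)\le\sum_{t=1}^lX_t+\sqrt{2l\ln(2/\delta)}\le4\sqrt{nl}+2\sqrt{2l\ln(2/\delta)}.$$

By the Cauchy–Schwarz inequality, the right side is at most $\sqrt{24\,l\,(n+\ln(2/\delta))}$. Dividing by $l$ proves (iii). ∎

A non-randomized rule needs only the same order of sample size. Draw $r=\lceil\log_2(1/\delta)\rceil$ rules from $\bar f$, and keep the best on $\lceil2M^2\epsilon^{-2}\ln(2r/\delta)\rceil$ fresh examples. Every rule has cost at least $C_P^*$. The inequalities of Markov and Hoeffding therefore give excess cost at most $3\epsilon$, with probability at least $1-3\delta$.

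We next show that the fusion function can be used as a black box. A *call* submits a strictly positive distribution $Q$ and receives the rule $R(p(Q))$.

**Theorem 2:** *Assume the hypotheses of Theorem 1, with $Z$ finite. Using an expected $O(l\ln(2l|Z|))$ calls, one can find a mixture $\tilde f$ of the returned rules such that*

$$\mathbf E\,C_P(\tilde f)\le C_P^*+3M\sqrt{\frac n{l+1}}.$$

**Proof:** Put $\lambda=\sqrt{n/(l+1)}$, $b=\lambda/(12|Z|)$ and $\xi=b\lambda^2/4$. We first minimize $J$ to within $\xi$.

We have $x_+^2/2=\max_{w\ge0}(wx-w^2/2)$, with the maximum at $w=x_+$. By the minimax theorem, $\min_{\mathcal K}J$ is therefore the maximum over the box $\prod_i[0,g_i]$ of the concave function

$$D(w)=L\Big(\rho+\sum_iw_ie_{z_i}\Big)+\frac1\lambda\sum_i\Big(w_i(g_i-\lambda)-\frac{w_i^2}2\Big).$$

A call at the normalization of $\rho+\sum_iw_ie_{z_i}$ returns a rule $a$. It supplies a supergradient of $D$ with coordinates $c(a,z_i)-1+(g_i-w_i)/\lambda$. Hence $D$ varies over the box by at most $\Gamma=\sum_ig_i(1+g_i/\lambda)$.

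After $t$ supergradient queries, the center of gravity method has visited a point within $\Gamma(1-1/e)^{t/l}$ of the maximum value [3, Sec. 2.1]. Stop when this bound is at most $\xi$. Since $\mathbf E\Gamma\le l(1+1/\lambda)$, Jensen's inequality gives the stated expected number of calls.

Let $\mathcal K'$ be the convex hull of the returned profiles, and define $D'$ from $\mathcal K'$ as $D$ was defined from $\mathcal K$. At every queried point, $D'$ has the same value as $D$ and admits the same supergradient. It also varies by at most $\Gamma$. The run is thus a valid run for $D'$, so $\max D'\le\max D+\xi$. Consequently, a minimizer $\tilde f$ of $J$ over $\mathcal K'$ satisfies $J(\tilde f)\le\min_{\mathcal K}J+\xi$.

Fix $z\in Z$, the examples, and all random weights except $r=\rho_z$. Let $V$ be as in (3.2). For $s>0$,

$$V(r-s)\le V(r)+\xi-s\tilde f(z).$$

By concavity, $\tilde f(z)\le V'(r-s)+\xi/s$ for almost every $r$. Since $0\le V'\le1$ and $r$ is uniform on $(0,b)$, averaging over $r$ and using (3.2) gives

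$$\mathbf E\tilde f(z)\le\mathbf E\hat f(z)+\frac sb+\frac\xi s.$$

For $s=b\lambda/2$, the last two terms sum to $\lambda$. Average over $z\sim P$ and apply Theorem 1(i). ∎

For $N$ binary detectors, this is $O(l(N+\ln l))$ calls. The theorem counts calls, not running time. Its last step also uses the cost of each returned rule under the known weights $\rho$.

The sample size (1.2) is sharp up to a constant. Let $u$ take $n$ values, allow all $2^n$ binary rules, and charge $M$ for an error. The statistics $Q(u,H_1)-Q(u,H_0)$ satisfy (A). For small $\epsilon/M$ and $\delta$, every method needs $\Omega(M^2(n+\ln(1/\delta))/\epsilon^2)$ examples [2, Ch. 5]. Randomized rules do not help, since taking the majority decision at each $u$ at most doubles the excess cost. The same example shows that continuity of $p$ cannot be dropped, because the index of an optimal rule is a single statistic.

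Neither the plug-in method nor empirical minimization can replace (3.1). The following example adapts Feldman's planar construction [10].

Given $l$, let $Z=\{1,\ldots,4l\}$. Choose $x_z\in(0,1)$ so that the means $m_S$ of these numbers over the multisets $S$ of size $l$ are distinct. On $\mathcal A=\{(s,h):s^2\le h\le s\}$, the affine function

$$k_x(s,h)=h-2sx+x^2$$

lies in $[0,1]$ and vanishes only at $(x,x^2)$. Let $B_S=(1-k_{m_S}/\sigma)_+$, with $\sigma>0$ so small that these functions have disjoint supports and vanish at the origin. For $0<\eta\le1/16$, define

$$c(a,z)=\tfrac18k_{x_z}(a)+\tfrac34\sum_{S\not\ni z}B_S(a)+\eta\|a\|^2\ \in[0,1].$$

This cost is strictly convex. Hence (A) holds with $n=2$, with $p$ the minimizer and $R$ the identity, and the two usual methods coincide.

At $\eta=0$, the unique empirical minimizer for the sample $S$ is $(m_S,m_S^2)$. For sufficiently small $\eta$, the empirical minimizer therefore satisfies $B_S\ge8/9$ for every $S$. Under the uniform distribution its cost is at least $\frac34\cdot\frac34\cdot\frac89=\frac12$, while the origin costs at most $\frac18$.

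Both methods thus have excess cost at least $3/8$ on every sample. The rule (3.1) has expected excess cost at most $2\sqrt{2/(l+1)}$. The cost here has variation at most 2 along every line. So for general costs, the bounded variation condition of [18] does not by itself justify empirical minimization.

## IV. Fusion Rules for Restricted Models

Many fusion functions are optimal only under a model, such as conditional independence. For general costs, Theorem 1 does not extend even to convex models.

To see this, let $z\in\{0,1\}^K$, with $c(a_0,z)=1/2$ and $c(a_j,z)=z_j$ for $1\le j\le K$. Under $P_j$, let the coordinates be independent, with mean $1/4$ at position $j$ and $3/4$ elsewhere. Under any mixture of the $P_j$, at most one coordinate has mean below $1/2$. The continuous statistic $\sum_j(1/2-\mathbf Ez_j)_+(1,j)\in\mathbb R^2$ therefore determines an optimal rule. But excess cost below $1/8$ under $P_j$ identifies $j$. The pairwise Kullback–Leibler divergences equal $\ln3$, so Fano's inequality requires $\Omega(\ln K)$ examples.

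For the detection problem of [18], however, the conclusion survives. Let $u$ range over a finite set $U$. Let $C_{ij}\in[0,M]$ be the cost of deciding $H_i$ when $H_j$ holds, with $C_{10}>C_{00}$ and $C_{01}>C_{11}$.

A model $\mathcal P$ of joint distributions of $(u,H)$ is *log-convex* if its members are strictly positive and it is closed under normalized weighted geometric means. Conditionally independent detectors with positive probabilities form such a model. So do positive Markov random fields on a fixed graph.

**Theorem 3:** *In this two-hypothesis problem, let $\mathcal P$ be convex or log-convex. Let $p:\mathcal P\to\mathbb R^n$ be continuous, and let $R$ be any function such that $R(p(P),\cdot)$ is a Bayes rule for every $P\in\mathcal P$. Then $O(M^2(n+\ln(1/\delta))/\epsilon^2)$ iid examples from any $P\in\mathcal P$ suffice to choose $\hat p$ with*

$$\mathbf P\big[C_P(R(\hat p))-C_P(R(p(P)))>\epsilon\big]\le\delta.$$

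*The implied constant is absolute.*

**Proof:** In the convex case, put

$$d_P(u)=(C_{01}-C_{11})P(u,H_1)-(C_{10}-C_{00})P(u,H_0).$$

In the log-convex case, let $d_P(u)$ be the difference of the logarithms of these two terms. A rule is Bayes exactly when it decides $H_1$ where $d_P>0$ and $H_0$ where $d_P<0$.

By *pooling* we mean taking the arithmetic mean in the first case and the normalized geometric mean in the second. In both cases, the pool of distributions $P_j$ with weights $w_j$ depends continuously on $w$, and its function $d$ is $\sum_jw_jd_{P_j}$.

Let $U_0$ consist of the $u$ for which some $d_P(u)$ is nonzero. Decisions outside $U_0$ never affect the risk. Call $P$ *generic* if $d_P$ has no zero on $U_0$. Generic members exist because $\{d_P:P\in\mathcal P\}$ is convex and $U_0$ is finite. Let $\mathcal F$ be the class of rules $R(p(P),\cdot)$ with $P$ generic, restricted to $U_0$.

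Pooling any $P\in\mathcal P$ with a small weight on a generic member gives a generic distribution and preserves the nonzero signs of $d_P$. Hence $\mathcal F$ contains a Bayes rule for every $P\in\mathcal P$.

We claim that $\mathcal F$ has VC dimension at most $n$. The argument is in the spirit of [5]. Suppose that $\mathcal F$ shatters $u_1,\ldots,u_{n+1}$. For each $\sigma\in\{-1,1\}^{n+1}$, choose a generic $P_\sigma$ with $\operatorname{sgn}d_{P_\sigma}(u_i)=\sigma_i$ for all $i$. For $x$ on the boundary of $[-1,1]^{n+1}$, let $P_x$ be the pool of the $P_\sigma$ with weights $\prod_i(1+\sigma_ix_i)/2$.

Some coordinate $x_i$ equals $\pm1$, and then $d_{P_x}(u_i)$ has sign $x_i$. Thus $P_x$ and $P_{-x}$ have no common Bayes rule. It follows that $p(P_x)\ne p(P_{-x})$ for all $x$, contradicting the Borsuk–Ulam theorem.

For a class of sets of VC dimension at most $n$, empirical probabilities are uniformly within $O(\sqrt{(n+\ln(1/\delta))/l})$ of the true ones, with probability $1-\delta$ [7, Chs. 2–4]. Apply this for $j=0,1$ to the sets

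$$\{u\in U_0:f(u)=H_1\}\times\{H_j\},\qquad f\in\mathcal F.$$

Up to a term independent of $f$, the risk is a linear combination of the two probabilities, with coefficients of size at most $M$. Minimizing over $\mathcal F$ the empirical cost of the examples with $u\in U_0$ therefore gives the required $\hat p$. ∎

Suppose also that the priors lie in $(0,1)$ and that $\mathcal P$ is closed under changing them. Then the same class implements the Neyman–Pearson test. Every undominated vertex of the polygon of false alarm and miss probabilities is the unique Bayes point for some prior. Mixtures of $\mathcal F$ therefore include a most powerful test at each level $\alpha$.

Take $O((n+\ln(1/\delta))/\epsilon^2)$ examples under each hypothesis. With probability $1-\delta$, both error probabilities are estimated within $\epsilon/2$, uniformly over these mixtures. Minimize the empirical miss rate subject to an empirical false alarm rate of at most $\alpha+\epsilon/2$. The resulting test has level at most $\alpha+\epsilon$, and its miss probability exceeds the level-$\alpha$ optimum by at most $\epsilon$.

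## V. Conclusions

For bounded costs and compact families of rules, an exact solution for all known distributions in terms of $n$ continuous statistics gives a sample-based solution with $O(M^2(n+\ln(1/\delta))/\epsilon^2)$ examples. The smoothness of the fusion function plays no role. Optimality forces the optimal cost to be flat in all but $n$ directions, and this limits how much the rule (3.1) can overfit. For two hypotheses and finitely many detector outputs, optimality on a convex or log-convex model is enough.

Two questions remain open. Lemma 1 uses exact optimality, and we do not know whether Theorem 1 has an analogue for general costs when $R(p)$ is only nearly optimal. We also do not know whether the number of calls in Theorem 2 can be made polynomial in $n$, $\ln l$ and $\ln|Z|$.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," *Proc. FOCS*, 2023.

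[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[3] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[4] Z. Chair and P. K. Varshney, "Optimal data fusion in multiple sensor detection systems," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 22, 1986.

[5] B. Chornomaz, S. Moran and T. Waknine, "On reductions and representations of learning problems in Euclidean spaces," arXiv:2411.10784.

[6] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[7] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[8] E. Drakopoulos and C.-C. Lee, "Optimum multisensor fusion of correlated local decisions," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 27, 1991.

[9] S. Dughmi, Y. H. Kalayci and G. York, "Is transductive learning equivalent to PAC learning?" arXiv:2405.05190.

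[10] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," arXiv:1608.04414.

[11] J. Finocchiaro, R. Frongillo and B. Waggoner, "Unifying lower bounds on prediction dimension of convex surrogates," *Proc. NeurIPS*, 2021.

[12] R. Frongillo and I. A. Kash, "Elicitation complexity of statistical properties," arXiv:1506.07212.

[13] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Inform. and Comput.*, vol. 100, 1992.

[14] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[16] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

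[17] N. S. V. Rao, "Distributed decision fusion using empirical estimation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 33, 1997.

[18] N. S. V. Rao, "On sample-based implementation of non-smooth decision fusion functions," conference paper, Oak Ridge National Laboratory.

[19] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[20] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.
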